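# The Space Complexity of Testing Permutation-Invariant Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Chen, Pires, Pitassi and Servedio recently gave nearly tight bounds on the memory needed to test five properties of Boolean functions. They asked whether a combinatorial quantity governs this memory in general. We give such a quantity, the *certificate width*, for properties that are invariant under permuting the $n$ variables and have query-efficient, mildly tolerant testers.

Every invariant property of width $d$ requires $\min\{n^{1/4},\ \Omega(d\log n)-\log n\}$ bits of memory, however long the tester runs. Conversely, if the property has a $q$-query tester that tolerates some constant fraction of errors, then $O((d+1)^2\log n+q)$ bits suffice. The two bounds measure the width at different constant distances. The dependence on $q$ cannot be dropped.

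As an application, take any class of $2^{o(2^n)}$ functions that is closed under permuting and negating variables and is testable with constantly many queries. It is testable in logarithmic space at every constant distance if and only if its members are uniformly noise stable under random transpositions of coordinates.

## 1 Introduction

Some of the central theorems of property testing classify a whole family of properties at once. We know which dense graph properties can be tested with constantly many queries [AFNS09], and which properties can be tested from constantly many samples [BY19]. Each of these theorems replaces a question about all possible algorithms by a question about the property alone.

Canonne, Chen, Pires, Pitassi and Servedio [CCP+26] recently introduced a model in which the scarce resource is memory. They determined, up to polylogarithmic factors, the space needed to test monotonicity, symmetry, linearity, juntas and linear threshold functions (LTFs). They also asked for a parameter that would explain such results, as VC dimension does in learning. All five of their properties are invariant under permuting the variables, which leads to the question studied here:

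> *Which feature of a permutation-invariant property determines the memory needed to test it?*

### 1.1 Some motivating examples and questions

The bounds of [CCP+26] rule out the obvious candidates and suggest another.

- Symmetry and linearity each have about $2^n$ members and constant-query testers. The first needs $\Theta(\log n)$ bits and the second needs $\Theta(n)$. So neither size nor query complexity is the answer.
- LTFs are far more numerous, yet need only $\Theta(\log n)$ bits. An LTF is determined by its averages over the subcubes that fix one variable [Cho61].
- For $k\le n^{0.99}$, $k$-juntas need $\Theta(k\log n)$ bits. A $k$-junta is determined by its averages over the subcubes that fix $k$ variables.

With $O(d\log n)$ bits, a tester can name $d$ variables, their values and a Hamming weight, and then estimate the average of its input on the resulting set. Can a tester ever do substantially better? It may use arbitrary query distributions, and by running forever it can compare events of arbitrarily small probability. Conversely, if these averages identify the property, can a tester use them without room to store them?

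### 1.2 The testing framework

We use the nonuniform model of [CCP+26], recalled in Section 4. A tester with $S\ge1$ bits is a randomized machine with at most $2^S$ states that makes one query per step and may run forever. We write $\mathrm{Space}_\varepsilon(\mathcal P)$ for the fewest bits needed to distinguish members of $\mathcal P$ from functions that are $\varepsilon$-far from $\mathcal P$. A $(\delta,\varepsilon)$-*tolerant* tester must also accept every function within distance $\delta$ of $\mathcal P$.

Let $X=\{0,1\}^n$, and let Boolean functions take values $\pm1$. A *cell of width $d$* is a set
$$\{x\in X: |x|=m,\ x_J=y\},\qquad |J|=d .$$
For $g:X\to[-1,1]$, the *rounding* $\boldsymbol g$ is the random Boolean function with independent values of mean $g(x)$. We put $\mathrm{dist}(g,\mathcal P)=\mathbb E\,\mathrm{dist}(\boldsymbol g,\mathcal P)$.

**Definition 1** (Certificate width)**.** $\mathrm{cw}_\varepsilon(\mathcal P)$ is the least $d\ge0$ for which every $f\in\mathcal P$ has an *exceptional set* $E\subseteq X$, of density at most $2^{-d}/n$, with the following property. If $g:X\to[-1,1]$ equals $f$ on $E$, and has the same average as $f$ on every cell of width at most $d$, then $\mathrm{dist}(g,\mathcal P)\le\varepsilon$.

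Symmetry has width $0$. By Chow's argument, a class of polynomial threshold functions (PTFs) of degree $d$ has width at most $d$. In particular LTFs have width at most $1$, and $k$-juntas have width at most $k$. Every property has width at most $n/2$.

### 1.3 Main results

Call $\mathcal P$ *invariant* if it is closed under permuting the variables.

**Main Theorem** (Theorems 11 and 14)**.** *Let $\mathcal P$ be invariant, let $\varepsilon>0$ be a constant, and let $n$ be sufficiently large.*

1. *With no restriction on time or queries,*
$$\mathrm{Space}_\varepsilon(\mathcal P)\ \ge\ \min\Big\{n^{1/4},\ \Big(\frac{\mathrm{cw}_{2\varepsilon}(\mathcal P)}{800}-1\Big)\log n\Big\}.$$
2. *Suppose that for some constant $0<\delta<\varepsilon/2$, $\mathcal P$ has a $q$-query $(\delta,\varepsilon/2)$-tolerant tester with unrestricted memory. Then*
$$\mathrm{Space}_\varepsilon(\mathcal P)\ \le\ O_\delta\big((\mathrm{cw}_{\delta/2}(\mathcal P)+1)^2\log n\big)+O(q).$$

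For halting testers we prove a lower bound without the cap $n^{1/4}$. Part 2 needs some hypothesis beyond small width: there is an invariant property of width $0$ that requires $\Omega(\sqrt n)$ bits (Theorem 19).

Call $\mathcal P=(\mathcal P_n)$ *robustly testable* if for every $\varepsilon>0$ it has $q$-query $(\delta,\varepsilon)$-tolerant testers, for some $q$ and $\delta>0$ independent of $n$. Every constant-query testable property that is closed under negating variables is robustly testable (Section 7).

**Corollary 2.** *For an invariant, robustly testable property, the two conditions in each row of Table 1 are equivalent.*

| **Width, for every constant $\varepsilon$** | **Space, for every constant $\varepsilon$** |
|---|---|
| $O(1)$ | $O(\log n)$ |
| $\mathrm{polylog}(n)$ | $\mathrm{polylog}(n)$ |
| $n^{o(1)}$ | $n^{o(1)}$ |

Table 1: Certificate width and space complexity. Implied constants may depend on $\varepsilon$.

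For most classes of interest, the first row has an analytic meaning. Call $\mathcal P$ *small* if $\log|\mathcal P_n|=o(2^n)$. Let $\mathrm{NS}_\rho(f)$ be the probability that $f$ changes value when a $\mathrm{Poisson}(\rho n)$ number of uniformly random transpositions is applied to the coordinates of a uniform input. Call $\mathcal P$ *uniformly noise stable* if
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \max_{f\in\mathcal P_n}\mathrm{NS}_\rho(f)=0 .$$

**Corollary 3.** *Let $\mathcal P$ be invariant and small.*

1. *If $\mathcal P$ has an $\varepsilon$-tester with $S\le n^{1/4}$ bits, then each member is $(\varepsilon+o(1))$-close to a function whose restriction to every Hamming level is a PTF of degree at most $800\lceil S/\log n\rceil$.*
2. *If $\mathcal P$ is robustly testable, then it is testable in $O(\log n)$ space for every constant $\varepsilon$ if and only if it is uniformly noise stable.*

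For distance estimation by halting algorithms, we obtain an equivalence for all invariant properties. Call $\mathcal P$ *estimable* within given resources if it has such $(\delta,\varepsilon)$-tolerant testers for all constants $0\le\delta<\varepsilon$. A *public-coin* tester is one that is not charged for storing its randomness (Section 4.1).

**Corollary 4.** *An invariant property is estimable by halting testers in $O(\log n)$ space if and only if it has bounded width for every constant $\varepsilon$ and is estimable in public-coin space $O(\log n)$. The same holds with all three bounds replaced by $\mathrm{polylog}(n)$.*

### 1.4 Discussion and future work

**The quadratic gap.** Our bounds are $d\log n$ and $d^2\log n$. The square disappears when the members of $\mathcal P$ are close in $L_2$ to polynomials of degree $O(d)$ (Section 5.3). We do not know whether it is needed in general.

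**The ends of the range.** For non-halting testers our lower bound stops at $n^{1/4}$, and it loses an additive $\log n$. It therefore does not replace the lower bounds of [CCP+26] for monotonicity, linearity, symmetry and LTFs. Extending Lemma 18 to sparser sets would raise the cap.

**Other symmetries.** The lower bound needs some invariance, since a property with one member is testable in constant space whatever its width. It would be interesting to find the right parameter for other groups.

### 1.5 Related work

The closest work is [CCP+26], whose model extends that of Hellman and Cover [HC70]. We use its perturbation lemma for Markov chains and its idea of leaving a tester's heaviest points unchanged. That paper also suggests that corruptions preserving a tester's statistics could be the relevant notion. Definition 1 is a version of this suggestion that does not mention testers. We have not seen the companion manuscript announced there.

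- Connections between memory and statistical queries were developed in [SVW16]. Our bound for halting testers is a second-moment argument of the kind used for statistical queries [BFJ+94]. The main difficulty in this paper is the non-halting case.
- Lemma 18 is a removal lemma in the spirit of [Gre05], and resembles the removal of error rows and columns in lifting [GGKS18]. Its proof follows the density-increment and mixing method of Keevash and Lifshitz [KL23].
- The duality in Lemma 7 is of a standard kind [ABFR94, DFT+15]. The upper bound uses the shifted rounding of [SZ99], the iterative approximation of [TTV09, DDFS14], and Newman's reduction of randomness [New91, GS10]. Evaluating a low-degree approximation at hard-wired points is also the plan of the monotonicity tester in [CCP+26].
- Uniform noise stability is from [BKS99], and transposition noise was studied in [BGS13]. The exponent $2$ in our upper bound uses a recent preprint proving the asymptotic Gotsman–Linial conjecture [OAI26]. Our logarithmic-space results need only the earlier bound of [HKM14].

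### 1.6 AI Methodology

This paper was written by an AI model (Claude), starting from [CCP+26]. Its proofs have not been refereed or formally verified.

## 2 Technical Overview

### 2.1 Upper bound

We first show that small width makes $\mathrm{dist}(f,\mathcal P)$ approximately a Lipschitz function of the low-degree part of $f$. By linear programming duality, the only obstruction to matching two functions on all cells of width $d$ is a degree-$d$ threshold function that tells them apart. Such threshold functions are concentrated on degree $O(d^2)$.

The tester may therefore replace $f$ by any bounded function $h$ with nearly the same low-degree part. We obtain $h$ from constantly many steps of gradient descent, and recompute its coefficients whenever they are needed. There are so few possible functions $h$ that the query-efficient tester can be run on them with a short random seed.

### 2.2 Lower bound

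Suppose $f\in\mathcal P$ and a far function $g$ have the same averages on cells of width $d$. Apply a random permutation to both. Any fixed set then contains almost the same measure of ones under the two functions, with additive error $n^{-\Omega(d)}$. Once we make the functions agree on the tester's heaviest points, this fools a halting tester.

A non-halting tester can only be fooled by *multiplicative* approximations. The trouble comes from sets on which the permuted $f$ is nearly constant. We could make $g$ agree with $f$ on those sets, but that disturbs sets on which $f$ is slightly less constant, and the repairs can keep growing. Moreover, the repairs depend on the permutation, which invalidates the second-moment bound.

We show that all repairs can be made before the permutation is drawn. We freeze one small set that depends only on $f$, and another that depends only on the tester. For most permutations, every relevant set is then either untouched by the corruption or contains a noticeable measure of the relevant value of $f$. The first kind of set has no error, and for the second kind additive error suffices.

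## 3 Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant, and $\log$ is base $2$. We write $\mu$ for the uniform measure on $X$. Norms and inner products use the uniform probability measure on the space in question. We set $\mathrm{sign}(0)=1$, and $\mathrm{clip}(u)$ is the point of $[-1,1]$ nearest to $u$. The symmetric group $\mathfrak S_n$ acts by $(\sigma x)_{\sigma(i)}=x_i$ and $f^\sigma(x)=f(\sigma^{-1}x)$.

### 3.1 Functions on slices

A *slice* is a Hamming level of $X$. It is *central* if its measure is at least $n^{-3}$. Central slices have weight in $[0.4n,0.6n]$, and the other slices have total measure at most $2/n^2$.

The following facts are standard; see [Dia88]. The functions on the slice of weight $m$ decompose orthogonally as $\bigoplus_{\ell\le\min(m,n-m)}U_\ell$, where $U_\ell$ is the irreducible representation of shape $(n-\ell,\ell)$. Polynomials of degree at most $d$ span $\bigoplus_{\ell\le d}U_\ell$. The dimension $D_\ell=\binom n\ell-\binom n{\ell-1}$ is at least $\binom n\ell/(n+1)$, and at least $\frac12\binom n\ell$ for $\ell\le n/3$. Writing $\phi_\ell$ for the component of $\phi$ in $U_\ell$, Schur orthogonality gives
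$$\mathbb E_\sigma\langle\phi,\psi^\sigma\rangle^2=\sum_\ell\frac{\|\phi_\ell\|_2^2\,\|\psi_\ell\|_2^2}{D_\ell}. \tag{1}$$

Let $V_d$ be the span of the indicators of cells of width at most $d$. It consists of the functions on $X$ that have degree at most $d$ on each slice. Let $\Pi_d$ be the orthogonal projection onto $V_d$. The condition on averages in Definition 1 says that $\Pi_dg=\Pi_df$. A *sliced PTF of degree $d$* is a function $\mathrm{sign}(u)$ with $u\in V_d$.

Averaging over a random transposition acts on $U_\ell$ as the scalar $1-\ell(n+1-\ell)/\binom n2$. So the operator $\mathrm T_\rho$ that applies $\mathrm{Poisson}(\rho n)$ random transpositions acts on $U_\ell$ as a scalar in $(0,e^{-\rho\ell}]$, nonincreasing in $\rho$. For Boolean $f$,
$$2\,\mathrm{NS}_\rho(f)=1-\langle f,\mathrm T_\rho f\rangle=\|f-\mathrm T_\rho f\|_1. \tag{2}$$

### 3.2 Threshold functions

**Theorem 5** ([OAI26, Theorem 1])**.** *A PTF of degree at most $d$ on $\{0,1\}^r$ has total influence at most $8d\sqrt r$.*

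We transfer this to slices with the bucketing argument of [Per04, DRST14].

**Lemma 6.** *A sliced PTF $p$ of degree $d$ has $\mathrm{NS}_\rho(p)\le20d\sqrt\rho+2/n^2$.*

*Proof.* The case $d=0$ is trivial. Let $(x,y)$ be the input and its noisy copy. Condition on a central slice and on their Hamming distance $2j$. The pair is then uniform among such pairs. We claim that $\Pr[p(x)\ne p(y)]\le8d\sqrt{6j/n}$. This is trivial if $j=0$ or $j>n/3$.

Otherwise put $r=\lfloor n/(3j)\rfloor\ge n/(6j)$. Choose a uniform point $z$ of the slice and $r$ uniformly random disjoint blocks, each containing $j$ ones and $j$ zeros of $z$. For $a\in\{0,1\}^r$, let $z^a$ be $z$ with the blocks selected by $a$ complemented. All these points lie in the slice, and $a\mapsto p(z^a)$ is a PTF of degree at most $d$. By symmetry, each edge of $\{0,1\}^r$ maps to a uniform pair at distance $2j$. Theorem 5 bounds the probability by $8d/\sqrt r$, which proves the claim.

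Since $j$ is at most the number of transpositions, Jensen's inequality finishes the proof. □

Using instead the influence bound $2^{O(d)}r^{1-1/(4d+6)}$ of [HKM14] gives $\mathrm{NS}_\rho(p)\le 2^{O(d)}\rho^{1/(4d+6)}+2/n^2$. This suffices below whenever $d$ is bounded.

**Lemma 7.** *Let $f$ be Boolean, $\Delta\subseteq X$ and $d\ge0$. There are a function $\lambda:X\to[0,1]$ supported in $\Delta$ and a sliced PTF $p$ of degree $d$ such that*
$$\Pi_d(\lambda f)=0\qquad\text{and}\qquad\mathbb E\lambda\ge\mathbb E[(1-fp)1_\Delta].$$

*Proof.* Maximize $\mathbb E\lambda$ over all $\lambda:X\to[0,1]$ supported in $\Delta$ with $\lambda f\perp V_d$. By linear programming duality, the optimum is
$$\min_{u\in V_d}\mathbb E\big[\max(1-fu,0)\,1_\Delta\big].$$
Pointwise, $\max(1-fu,0)\ge1-f\,\mathrm{clip}(u)$. Also $\mathrm{clip}(u)$ is the average of $\mathrm{sign}(u-\theta)$ over uniform $\theta\in[-1,1]$. So $p=\mathrm{sign}(u-\theta)$ works for the optimal $u$ and some $\theta$. □

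## 4 The Bounded-Memory Model

### 4.1 Memory-bounded testers

**Definition 8** ([CCP+26])**.** An *$M$-state tester* has a start state, and each state is labeled accept or reject. In state $s$ it draws a query $x$ from a distribution depending on $s$. It then draws its next state from a distribution depending on $s$, $x$ and $f(x)$. Its acceptance probability is the long-run time average of the probability of being in an accepting state. It is an *$\varepsilon$-tester* for $\mathcal P$ if this is at least $2/3$ when $f\in\mathcal P$, and at most $1/3$ when $\mathrm{dist}(f,\mathcal P)\ge\varepsilon$.

Let $\omega_{s,s',b}(x)$ be the probability that state $s$ queries $x$, times the probability that it then moves to $s'$ on answer $b$. Thus $\sum_x\omega_{s,s',b}(x)\le1$. On input $f$ the tester is a Markov chain with transition probabilities
$$P_f(s,s')=\sum_{b=\pm1}\ \sum_{x:f(x)=b}\omega_{s,s',b}(x).$$

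We call a tester *halting* if its graph of possible transitions has no cycles, apart from loops at absorbing states. A tester that stops within $T$ queries can be made halting with $O(\log T)$ extra bits.

A *public-coin tester of space $B$* is a distribution over deterministic acyclic branching programs with at most $2^B$ nodes. A $q$-query tester is one with $B=q+1$. A halting $S$-bit tester gives one with $B=S$, by drawing the random choices of every state in advance.

### 4.2 Markov chain results for lower bounds

**Lemma 9** ([CCP+26, Lemma 10])**.** *Suppose two $M$-state Markov chains have the same start state, and corresponding transition probabilities are within a factor $1+\frac1{10M}$ of each other. Then the long-run probabilities of each state are within a factor $1.5$.*

For each triple $(s,s',b)$, sort $X$ by nonincreasing $\omega_{s,s',b}$, breaking ties arbitrarily. We call these $2M^2$ orderings the *lists* of the tester, and call $b$ the *value* of the list. A *prefix* is an initial segment of a list.

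**Lemma 10.** *Fix an $M$-state $\varepsilon$-tester for $\mathcal P$. Let $f\in\mathcal P$ and let $g$ be Boolean. Suppose that every prefix $A$ of every list, with value $b$, satisfies*
$$\big|\mu(A\cap g^{-1}(b))-\mu(A\cap f^{-1}(b))\big|\le\frac{\mu(A\cap f^{-1}(b))}{25M}.$$
*Then $\mathrm{dist}(g,\mathcal P)<\varepsilon$.*

*Proof.* Each $\omega_{s,s',b}$ is a nonnegative combination of indicators of prefixes of its list. Hence $|P_g-P_f|\le P_f/(25M)$ entrywise. By Lemma 9, $g$ is accepted with probability at least $(2/3)/1.5>1/3$. □

## 5 Upper Bound

This section does not use invariance.

**Theorem 11.** *Let $0<2\gamma\le\delta<\varepsilon\le1$ and $d=\mathrm{cw}_\gamma(\mathcal P)$. If $\mathcal P$ has a $(\delta,\varepsilon)$-tolerant public-coin tester of space $B$, then it has a halting $(\delta-2\gamma,\varepsilon+2\gamma)$-tolerant tester with*
$$O\big(B+(d+1)^2\gamma^{-4}\log(2/\gamma)\log n\big)$$
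*bits.*

Part 2 of the Main Theorem follows by taking $\gamma=\delta/2$ and $B=q+1$.

### 5.1 The low-degree part determines the distance

**Lemma 12.** *Let $0<\gamma<1$ and $d=\mathrm{cw}_\gamma(\mathcal P)$. Put $\rho=\big(\frac{\gamma}{200(d+1)}\big)^2$ and $k=\lceil\rho^{-1}\ln(10/\gamma)\rceil$. For all Boolean $f$ and $g$,*
$$|\mathrm{dist}(f,\mathcal P)-\mathrm{dist}(g,\mathcal P)|\le\tfrac12\|\Pi_k(f-g)\|_2+1.3\gamma+3/n .$$

*Proof.* Let $f_0\in\mathcal P$ be nearest to $f$, with exceptional set $E$, and let $\Delta_0=\{x:f_0(x)\ne g(x)\}$. Apply Lemma 7 to $f_0$ and $\Delta_0\setminus E$ to obtain $\lambda$ and $p$. Since $f_01_{\Delta_0}=(f_0-g)/2$ and $\mu(E)\le1/n$,
$$\mathbb E\lambda\ge\mu(\Delta_0)-\tfrac12\langle f_0-g,p\rangle-2/n .$$

The function $g_1=(1-2\lambda)f_0$ equals $f_0$ on $E$ and has $\Pi_dg_1=\Pi_df_0$. Hence $\mathrm{dist}(g_1,\mathcal P)\le\gamma$. The rounding of $g_1$ has expected distance $\mu(\Delta_0)-\mathbb E\lambda$ from $g$. Therefore
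$$\mathrm{dist}(g,\mathcal P)\le\gamma+\tfrac2n+\tfrac12\langle f_0-g,p\rangle\le\gamma+\tfrac2n+\mathrm{dist}(f,\mathcal P)+\tfrac12\langle f-g,p\rangle .$$
Since $\mathrm T_\rho$ is self-adjoint, (2) and Lemma 6 give
$$\begin{aligned}\tfrac12\langle f-g,p\rangle&\le\|p-\mathrm T_\rho p\|_1+\tfrac12\|\mathrm T_\rho(f-g)\|_2\\&\le40d\sqrt\rho+4/n^2+\tfrac12\|\Pi_k(f-g)\|_2+e^{-\rho k}.\end{aligned}$$
Here $40d\sqrt\rho\le0.2\gamma$ and $e^{-\rho k}\le0.1\gamma$. This proves one inequality, and the other follows by exchanging $f$ and $g$. □

### 5.2 Running a tester on a surrogate function

**Lemma 13.** *Let $\phi_1,\dots,\phi_D$ be orthonormal functions on $X$, and let $\Pi$ project onto their span. Let $0<\gamma<1$ and $Q\ge\max(2,D,1/\gamma,\max_j\|\phi_j\|_\infty)$. Let $\mathcal B$ be a public-coin tester of space $B$.*

*There is a halting algorithm with $O(B+\gamma^{-2}\log Q)$ bits with the following guarantee. On every Boolean $f$, its acceptance probability is within $0.03$ of a convex combination of the numbers $\Pr[\mathcal B\text{ accepts }\boldsymbol h]$, taken over functions $h:X\to[-1,1]$ with $\|\Pi(f-h)\|_2\le\gamma$.*

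*Proof.* Put $\xi=1/\lceil50D/\gamma\rceil$, $T=\lceil7/\gamma^2\rceil$ and $\mathcal W=(\xi\mathbb Z\cap[-3T,3T])^D$. Then $\log|\mathcal W|\le Q^{O(1)}$. For $w\in\mathbb R^D$, write $u_w=\sum_jw_j\phi_j$ and $h_w=\mathrm{clip}(u_w)$.

**Step 1: Coefficients that can be recomputed.** Let $L=200D$. Draw and store a uniform $\theta\in\{0,\frac1L,\dots,\frac{L-1}L\}$, and define
$$c_j=\xi\big\lfloor\langle f,\phi_j\rangle/\xi+\theta\big\rfloor .$$
Thus $|c_j-\langle f,\phi_j\rangle|\le\xi$. For each $j$, at most two values of $\theta$ put the argument of the floor at distance less than $1/L$ from an integer. So with probability at least $0.99$ this happens for no $j$. In that case, any estimate of $\langle f,\phi_j\rangle$ with error below $\xi/L$ determines $c_j$ exactly.

To get such an estimate, repeatedly query a uniform $x$ and add to a counter a $\pm1$ step of mean $f(x)\phi_j(x)/Q$. No query is stored. By Hoeffding's inequality, $Q^{O(1)}\log(1/\zeta)$ queries give failure probability $\zeta$. We fix $\zeta$ at the end, and until then treat $c$ as a read-only string.

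**Step 2: Gradient descent.** Let $\Lambda(t)=\int_0^t\mathrm{clip}(z)\,dz$ and
$$\Phi(w)=\mathbb E[\Lambda(u_w)-fu_w].$$
We have $\Phi(0)=0$, and $\Phi\ge-\frac12$ because $\Lambda(t)\ge|t|-\frac12$. The gradient has coordinates $\langle h_w-f,\phi_j\rangle$, so its Euclidean norm is $\|\Pi(h_w-f)\|_2$.

By Hoeffding's inequality and a union bound, there is a multiset of $Q^{O(1)}$ points on which the mean of $h_w\phi_j$ is within $\xi$ of $\langle h_w,\phi_j\rangle$, for all $w\in\mathcal W$ and all $j$. Hard-wire this multiset. To define $v(w)_j$, compute that mean to within $\xi$ as a multiple of $\xi$, and subtract $c_j$. Then $|v(w)_j|\le3$ and
$$\|v(w)-\nabla\Phi(w)\|\le3\xi\sqrt D\le\gamma/10 .$$

Start from $w=0$, and replace $w$ by $w-v(w)$ while $\|v(w)\|>\gamma/2$. Since $\mathrm{clip}$ is $1$-Lipschitz and the $\phi_j$ are orthonormal, each step satisfies
$$\Phi(w-v)\le\Phi(w)-\nabla\Phi(w)\cdot v+\tfrac12\|v\|^2\le\Phi(w)-0.3\|v\|^2\le\Phi(w)-0.075\gamma^2 .$$
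So there are fewer than $T$ steps, and all iterates lie in $\mathcal W$. The final iterate $w^*$ has $\|\Pi(h_{w^*}-f)\|_2\le0.6\gamma$.

The iterates are never stored. One coordinate of an iterate, or the stopping condition, is computed by a deterministic routine with $O(\log Q)$ bits of counters and fixed-point numbers. This routine makes $Q^{O(1)}$ recursive requests for coordinates of $c$ and of a single iterate. The recursion has depth $O(T)$. Hence the number of steps, and any coordinate of $w^*$, can be computed with $O(T\log Q)$ bits and $Q^{O(T)}$ reads of $c$.

**Step 3: Simulating $\mathcal B$.** Let $\tilde h_w(x)\in[-1,1]$ be the approximation to $h_w(x)$, with error at most $0.4\gamma$, given by a fixed routine using $O(\log Q)$-bit arithmetic. Then $\|\Pi(\tilde h_{w^*}-f)\|_2\le\gamma$.

A *seed* consists of a program drawn from $\mathcal B$ and independent uniform thresholds $\theta_x\in[-1,1]$ for $x\in X$. It *accepts* $w$ if its program accepts the function $x\mapsto\mathrm{sign}(\tilde h_w(x)-\theta_x)$. This function is distributed as the rounding of $\tilde h_w$. By another union bound, there is a multiset of $O(\log|\mathcal W|)$ seeds that approximates the acceptance probability of every $w\in\mathcal W$ within $0.01$. Hard-wire it.

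The algorithm picks one of these seeds at random, and stores its index and the current node of its program. These determine the point $x$ that the program asks about. So $\theta_x$ and the numbers $\phi_j(x)$ are hard-wired constants, and Step 2 lets us compute $\tilde h_{w^*}(x)$.

In total there are at most $N_0=2^BQ^{O(T)}$ reads of $c$. Take $\zeta=0.01/N_0$. The counters in Step 1 then use $O(\log Q+\log(B+2))$ bits. All loops have bounded length, and we reject if a stored value leaves its range, so the algorithm is halting. The choice of $\theta$, the estimates, and the multiset of seeds each contribute error at most $0.01$. □

### 5.3 Proof of Theorem 11

Amplify the public-coin tester $\mathcal B$ to error $0.1$, which adds $O(1)$ to $B$. Take $k$ from Lemma 12.

If $k>n/10$, hard-wire $O(2^n)$ programs that approximate the acceptance probability of $\mathcal B$ within $0.01$ on all $2^{2^n}$ inputs, and run a random one. This takes $O(n+B)=O(k+B)$ bits.

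Now assume $k\le n/10$, which implies $\gamma\ge n^{-1/2}$. Apply Lemma 13 to an orthonormal basis of the functions in $V_k$ that vanish off the central slices. Here $D\le(n+1)\binom nk$. By symmetry, $\sum_j\phi_j(x)^2$ is constant on each slice. Its mean is $D$, so it is at most $Dn^3$. We may thus take $\log Q=O(k\log n)$, which gives the stated space bound.

Consider any $h$ with $\|\Pi(f-h)\|_2\le\gamma$. Its rounding satisfies $\mathbb E\|\Pi(h-\boldsymbol h)\|_2^2\le D2^{-n}\le2^{-n/3}$. The noncentral slices contribute at most $2\sqrt2/n$ to $\|\Pi_k(f-\boldsymbol h)\|_2$. So with probability at least $0.99$ this norm is at most $\gamma+3/n$, and Lemma 12 gives
$$|\mathrm{dist}(f,\mathcal P)-\mathrm{dist}(\boldsymbol h,\mathcal P)|\le1.8\gamma+4.5/n\le2\gamma .$$
The algorithm therefore errs with probability at most $0.1+0.01+0.03<1/3$. □

**Remark.** Suppose every $f_0\in\mathcal P$ has $\|f_0-\Pi_kf_0\|_2\le\gamma$. Then the conclusion of Lemma 12 holds for this $k$, because $\mathrm{dist}(g,f_0)-\mathrm{dist}(f,f_0)=\frac12\langle f-g,f_0\rangle$. For constant $\gamma$, the space bound becomes $O(B+(k+1)\log n)$.

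## 6 Lower Bounds

**Theorem 14.** *Let $\mathcal P$ be invariant, with an $\varepsilon$-tester that uses $S$ bits, and let $d^*=\mathrm{cw}_{\varepsilon+3/n}(\mathcal P)$.*

*(a) If $S\le n^{1/4}$, then $d^*\le800\lceil S/\log n\rceil$.*

*(b) If the tester is halting, then $\log\binom n{d^*}\le8(S+\log n)$.*

Part 1 of the Main Theorem follows from (a), since $\mathrm{cw}_\varepsilon$ is nonincreasing in $\varepsilon$.

### 6.1 A framework, and the bound for halting testers

Let the tester have $M\le2^S$ states. Let $f\in\mathcal P$, and let $g:X\to[-1,1]$ satisfy $\Pi_dg=\Pi_df$. Fix a set $H\subseteq X$. Draw a uniform $\sigma\in\mathfrak S_n$ and an independent rounding $\boldsymbol g$, and define
$$g'(x)=\begin{cases}f^\sigma(x)&\text{if }x\in H,\\ \boldsymbol g^\sigma(x)&\text{otherwise.}\end{cases}$$
By invariance, $f^\sigma\in\mathcal P$ and $\mathrm{dist}(\boldsymbol g^\sigma,\mathcal P)=\mathrm{dist}(\boldsymbol g,\mathcal P)$. Therefore
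$$\mathrm{dist}(g,\mathcal P)\le\varepsilon+\mu(H)+\Pr[\mathrm{dist}(g',\mathcal P)\ge\varepsilon]. \tag{3}$$

**Lemma 15.** *Suppose $d+1\le n/2$. For a fixed $\phi:X\to[0,1]$, put $Y_\phi=\frac12\langle\phi,(\boldsymbol g-f)^\sigma\rangle$. Then $\mathbb EY_\phi^2\le2(n+1)/\binom n{d+1}$.*

*Proof.* Let $\psi=(g-f)/2$. Given $\sigma$, the variable $Y_\phi$ has mean $\langle\phi,\psi^\sigma\rangle$ and variance at most $2^{-n}$. On each slice, $|\psi|\le1$ and $\psi_\ell=0$ for $\ell\le d$. So (1) bounds the second moment of the inner product on that slice by $(n+1)/\binom n{d+1}$. By convexity, the same bound holds for the average over slices. □

*Proof of Theorem 14(b).* Let $d$ be least with $\binom n{d+1}\ge(Mn)^8$. If there is no such $d$, the claim is trivial. Otherwise $d+1\le n/2$, and it suffices to show that $d^*\le d$. We use empty exceptional sets.

Put $K=2M^2n$. Let $H$ be the set of points at which some $\omega_{s,s',b}$ exceeds $K2^{-n}$, so that $\mu(H)\le1/n$. Replacing $f^\sigma$ by $g'$ changes the contribution of $(s,s',b)$ to the transition matrix by $\pm KY_\phi$, where $\phi=2^n\omega_{s,s',b}1_{X\setminus H}/K$. By Lemma 15,
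$$\mathbb E\sum_{s,s'}|P_{g'}(s,s')-P_{f^\sigma}(s,s')|\le2M^2K\,\frac{\sqrt{2(n+1)}}{(Mn)^4}\le\frac1{3n}.$$
A halting tester visits each nonabsorbing state at most once. By coupling, this sum bounds the difference between the two acceptance probabilities. Markov's inequality gives $\Pr[\mathrm{dist}(g',\mathcal P)\ge\varepsilon]\le1/n$, and (3) finishes the proof. □

### 6.2 Mixing by spread families of permutations

A nonempty set $\Sigma\subseteq\mathfrak S_N$ is *$R$-spread* if, for every $\ell$, conditioning a uniform permutation on the images of any $\ell$ points multiplies the probability of $\Sigma$ by at most $R^\ell$. This is called $\sqrt R$-global in [KL23].

Consider the span of the functions on $\mathfrak S_N$ that depend on the images of at most $\ell$ points. *Level $\ell$* is the part of this span orthogonal to the corresponding span for $\ell-1$. We write $F^{=\ell}$ for the projection of $F$ onto level $\ell$. The matrix coefficients of $U_\ell$ lie in level $\ell$ [KL23, Section 2.1].

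**Theorem 16** ([KL23, Theorem 1.8])**.** *There is an absolute constant $C$ such that the following holds. If $\Sigma\subseteq\mathfrak S_N$ is $R$-spread with density $\alpha$, and $1\le\ell\le\min\{\frac18\ln(1/\alpha),10^{-5}N\}$, then*
$$\|1_\Sigma^{=\ell}\|_2^2\le\alpha^2\big(CR^2\ln(1/\alpha)/\ell\big)^\ell .$$

**Lemma 17.** *Let $N$ be sufficiently large, $4\le L\le N^{0.26}$ and $1\le R\le3N^{0.1}$. Let $A$ and $Z$ be subsets of one slice $\Omega\subseteq\{0,1\}^N$, of weight in $[N/4,3N/4]$. Let $\Sigma\subseteq\mathfrak S_N$ be $R$-spread. Suppose that $A$ and $Z$ have density at least $e^{-L}$ in $\Omega$, and $\Sigma$ has density at least $e^{-L}$. Then some $\sigma\in\Sigma$ has*
$$|A\cap\sigma Z|\ge\tfrac12e^{-2L}|\Omega| .$$

*Proof.* Let $F$, $a$ and $z$ be the indicators of $\Sigma$, $A$ and $Z$, scaled to have mean $1$. Each has squared norm at most $e^L$. Below, the $C_i$ are absolute constants. For $1\le\ell\le L$ we have
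$$\|F^{=\ell}\|_2^2\le(C_1R^2L/\ell)^\ell. \tag{4}$$
Indeed, let $\alpha$ be the density of $\Sigma$. If $\ell\le\frac18\ln(1/\alpha)$, this is Theorem 16. Otherwise $\|F\|_2^2=1/\alpha\le e^{8\ell}$.

Fix $x_0\in\Omega$. We claim that $\{\sigma:\sigma x_0\in A\}$ is $256$-spread. Fixing the images of $\ell$ points conditions the uniform point $\sigma x_0$ on a feasible pattern of $\ell$ coordinates. That pattern has probability at least $8^{-\ell}$ if $\ell\le N/8$, and at least $2^{-N}\ge256^{-\ell}$ otherwise. This proves the claim.

The map $\phi\mapsto(\sigma\mapsto\phi(\sigma x_0))$ is an isometry that takes $U_\ell$ into level $\ell$. Applying (4) to the set just considered, and to its analogue for $Z$, gives
$$\|a_\ell\|_2^2,\ \|z_\ell\|_2^2\le(C_2L/\ell)^\ell\qquad(1\le\ell\le L).$$

Put $G_\ell(\sigma)=\langle a_\ell,z_\ell^\sigma\rangle$. This function lies in level $\ell$, and by (1) its norm is $\|a_\ell\|_2\|z_\ell\|_2/\sqrt{D_\ell}$. We have
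$$\mathbb E_{\sigma\in\Sigma}\langle a,z^\sigma\rangle=1+\sum_{\ell\ge1}\langle F^{=\ell},G_\ell\rangle .$$
For $\ell\le L$, use $D_\ell\ge\frac12(N/\ell)^\ell$. The $\ell$-th term is then at most $(C_3R^2L^3/N)^{\ell/2}$ in absolute value. Since $R^2L^3\le9N^{0.98}$, these terms sum to $o(1)$.

For $\ell>L$ we have $D_\ell\ge N^{0.7L}/(N+1)\ge N^{0.4L}$. By Cauchy–Schwarz, these terms together contribute at most $e^{3L/2}N^{-0.2L}=o(1)$.

Hence $\langle a,z^\sigma\rangle\ge\frac12$ for some $\sigma\in\Sigma$. □

### 6.3 A removal lemma

Fix an integer $1\le t\le2n^{1/4}/\log n$, and put
$$\eta=n^{-60t},\qquad\beta=n^{-125t}.$$
Call a nonempty cell *narrow* if its width is at most $50t$. A narrow cell in a central slice has measure at least $n^{-3}8^{-50t}\ge n^{-4t}$. We define two sets, one from a function and one from a list.

- Given a Boolean $f$, call a cell *mixed* if $f$ takes each value on at least an $\eta$ fraction of it. Let $W$ be the set of points $x$ such that every narrow cell containing $x$ is mixed.
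- Given a list, take the first $\lceil\eta|C|\rceil$ points of each narrow cell $C$ in a central slice. The union of these sets is the *head* of the list.

**Lemma 18.** *Fix a Boolean $f$ and a list with value $b$. Let $H$ contain the head of the list and all noncentral slices. For all but an $n^{-3t}$ fraction of $\sigma\in\mathfrak S_n$, every prefix $A$ that meets $\sigma W\setminus H$ satisfies*
$$\mu\big(A\cap(f^\sigma)^{-1}(b)\big)\ge\beta .$$

*Proof.* Suppose the set $\Sigma$ of permutations that violate this has density greater than $n^{-3t}$. For each $\sigma\in\Sigma$, fix a violating prefix $A_\sigma$ and a point $x_\sigma\in A_\sigma\cap(\sigma W\setminus H)$.

**Passing to a spread family.** Let $I\subseteq[n]$, let $\pi:I\to[n]$ be an injection, and let $C$ be a cell whose fixed coordinates are $\pi(I)$. Define
$$\alpha(\pi,C)=\Pr_\sigma\big[\sigma\in\Sigma\text{ and }x_\sigma\in C\ \big|\ \sigma|_I=\pi\big].$$
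Choose $(\pi,C)$ to maximize $n^{-|I|/10}\alpha(\pi,C)$. Taking $I=\emptyset$ and the best slice shows that the maximum is at least $n^{-3t}/(n+1)\ge n^{-5t}$. Hence $|I|\le50t$ and $\alpha(\pi,C)\ge n^{-5t}$.

Let $\Sigma'=\{\sigma\in\Sigma:\sigma|_I=\pi,\ x_\sigma\in C\}$ and $N=n-|I|$. Identify both $[n]\setminus I$ and $[n]\setminus\pi(I)$ with $[N]$. Then $\Sigma'$ becomes a subset of $\mathfrak S_N$ of density $\alpha(\pi,C)\ge\eta$.

If $\pi'$ extends $\pi$ to $\ell$ more points, then $C$ splits into at most $2^\ell$ cells $C'$ associated with $\pi'$. By maximality,
$$\sum_{C'}\alpha(\pi',C')\le2^\ell n^{\ell/10}\alpha(\pi,C).$$
The left side is the probability of $\Sigma'$ conditioned on extending $\pi'$. So $\Sigma'$ is $2n^{0.1}$-spread.

**Two sets that do not depend on $\sigma$.** For every $\sigma\in\Sigma'$ we have $x_\sigma\in C\setminus H$, so $C$ lies in a central slice. Let $A^*$ consist of the first $\lceil\eta|C|\rceil$ points of $C$. Since $A^*\subseteq H$, the point $x_\sigma$ comes after all of $A^*$ in the list. Thus $A^*\subseteq A_\sigma$ for every $\sigma\in\Sigma'$.

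The narrow cell $C_0=\sigma^{-1}C$ is the same for all $\sigma\in\Sigma'$. It contains the point $\sigma^{-1}x_\sigma\in W$, so it is mixed. Thus $Z=C_0\cap f^{-1}(b)$ has density at least $\eta$ in $C_0$.

**Mixing.** Deleting the fixed coordinates turns both $C$ and $C_0$ into the same slice of $\{0,1\}^N$, of weight in $[N/4,3N/4]$. Apply Lemma 17 to $A^*$, $Z$ and $\Sigma'$, with
$$L=\ln(1/\eta)\le120n^{1/4}\le N^{0.26}.$$
It gives a permutation $\sigma\in\Sigma'$ with
$$\mu\big(A_\sigma\cap(f^\sigma)^{-1}(b)\big)\ge\mu(A^*\cap\sigma Z)\ge\tfrac12\eta^2\mu(C)\ge\tfrac12n^{-124t}\ge\beta .$$
This contradicts the choice of $A_\sigma$. □

### 6.4 The lower bound for arbitrary testers

*Proof of Theorem 14(a).* Let $t=\lceil S/\log n\rceil$, so that $M\le n^t$ and $t\le2n^{1/4}/\log n$. Put $d=800t$, and fix $f\in\mathcal P$. We verify Definition 1.

**The exceptional set.** In each narrow cell that is not mixed, take the points where $f$ has its rarer value. Let $E$ be the union of these sets. For each set of fixed coordinates the cells partition $X$, and there are at most $(n+1)^{50t}\le2n^{50t}$ such sets. Hence
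$$\mu(E)\le2n^{50t}\eta=2n^{-10t}\le2^{-d}/n .$$

Let $g:X\to[-1,1]$ equal $f$ on $E$ and satisfy $\Pi_dg=\Pi_df$. On a narrow cell that is not mixed, $f-g$ vanishes at the points with the rarer value, and has one sign at the remaining points. Its average on the cell is zero, so it vanishes on the whole cell. Therefore $g=f$, and hence $\boldsymbol g=f$, outside $W$.

**The frozen points.** Let $H$ be the union of the noncentral slices and the heads of all $2M^2$ lists. Then
$$\mu(H)\le2/n^2+2n^{2t}\cdot2n^{50t}\cdot2\eta\le3/n^2 .$$
Define $g'$ as in Section 6.1. It agrees with $f^\sigma$ outside $\sigma W\setminus H$. By a union bound, the conclusion of Lemma 18 holds for all lists except with probability $2n^{2t}n^{-3t}\le2/n$.

**Additive error on all prefixes.** For a prefix $A$ of a list with value $b$, put
$$e(A)=\mu\big(A\cap(g')^{-1}(b)\big)-\mu\big(A\cap(f^\sigma)^{-1}(b)\big).$$
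Then $e(A)=bY_\phi$ for $\phi=1_{A\setminus H}$, and this $\phi$ does not depend on $\sigma$. Since $d+1\le\sqrt n$, we have $\binom n{d+1}\ge n^{400t}$. Lemma 15 gives $\mathbb E\,e(A)^2\le n^{-398t}$.

Let $\tau=n^{-130t}$. Consider the prefixes whose length is a multiple of $\lfloor\tau2^n\rfloor$. Over all lists, there are at most $2M^2\cdot3/\tau\le6n^{132t}$ of them. By Chebyshev's inequality, they all satisfy $|e(A)|\le\tau$ except with probability
$$6n^{132t}\cdot n^{260t}\cdot n^{-398t}\le1/n^2 .$$
Every prefix is within measure $\tau$ of one of these. So on this event, every prefix has $|e(A)|\le2\tau\le\beta/(25M)$.

**Multiplicative error.** Suppose both good events occur. A prefix that misses $\sigma W\setminus H$ has $e(A)=0$. A prefix that meets it has $\mu(A\cap(f^\sigma)^{-1}(b))\ge\beta$. In both cases the hypothesis of Lemma 10 holds for $f^\sigma$ and $g'$, so $\mathrm{dist}(g',\mathcal P)<\varepsilon$. By (3),
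$$\mathrm{dist}(g,\mathcal P)\le\varepsilon+3/n^2+2/n+1/n^2\le\varepsilon+3/n. \qquad\square$$

### 6.5 Width alone does not suffice

**Theorem 19.** *There is an invariant property $\mathcal P$ with $\mathrm{cw}_\varepsilon(\mathcal P)=0$ for all $\varepsilon$ and $\mathrm{Space}_{1/4}(\mathcal P)=\Omega(\sqrt n)$.*

*Proof.* Every slice has measure at most $n^{-1/2}$. By Hoeffding's inequality, two random symmetric functions are at distance less than $1/4$ with probability at most $e^{-\sqrt n/8}$. So there is a family of $L=\lfloor e^{\sqrt n/16}\rfloor$ symmetric functions with pairwise distances at least $1/4$. Each nonempty subfamily is an invariant property of width $0$. Suppose that all of them have $M$-state $1/4$-testers.

On symmetric inputs, the transition matrix of a tester depends only on the sums of the weights $\omega_{s,s',b}$ over slices. These are $K=2(n+1)M^2$ nonnegative parameters. Fix the labels of the states and which parameters vanish, in one of at most $2^{M+K}$ ways. This fixes the transition graph on each input.

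By the Markov chain tree theorem ([LR83]; see [CCP+26, Theorem 62]), each acceptance probability is then a ratio of polynomials of degree at most $M$ in the parameters, with positive denominator. So the accepted subfamily is determined by the signs, all nonzero, of $L$ polynomials of degree at most $M$ in $K$ variables. If $L\ge K$, Warren's theorem [War68] allows at most $(4eML/K)^K$ such sign patterns. Hence
$$K>L\qquad\text{or}\qquad2^L-1\le2^{M+K}(4eML)^K .$$
In either case $M\ge L^{\Omega(1)}$. □

## 7 Consequences

**Lemma 20.** *Let $\mathcal P$ be any property.*

*(a) If $k\ge1$ is an integer and $\mathrm{NS}_{1/k}(f)\le\varepsilon/4$ for all $f\in\mathcal P$, then $\mathrm{cw}_\varepsilon(\mathcal P)\le k$.*

*(b) Every $f\in\mathcal P$ is within distance $\varepsilon+1/n+\sqrt{2^{-n}\ln|\mathcal P|}$ of a sliced PTF of degree $\mathrm{cw}_\varepsilon(\mathcal P)$.*

*Proof.* (a) By (2), $(1-e^{-1})\|f-\Pi_kf\|_2^2\le2\,\mathrm{NS}_{1/k}(f)$, so $\|f-\Pi_kf\|_2^2\le\varepsilon$. Suppose $\Pi_kg=\Pi_kf$, and let $r=\mathbb E\,\mathrm{dist}(\boldsymbol g,f)$. Then $\|f-g\|_2^2\le4r$, and
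$$r=\tfrac12\langle f,f-g\rangle=\tfrac12\langle f-\Pi_kf,f-g\rangle\le\sqrt{\varepsilon r}.$$
So $r\le\varepsilon$, and the empty exceptional set works.

(b) Let $E$ be the exceptional set of $f$, and apply Lemma 7 with $\Delta=X\setminus E$. This gives $\mathbb E\lambda\ge2(\mathrm{dist}(f,p)-1/n)$. By Definition 1, the function $g=(1-\lambda)f$ has $\mathrm{dist}(g,\mathcal P)\le\varepsilon$.

The rounding of $g$ takes each value at $x$ with probability at least $\lambda(x)/2$. Its distance from any fixed function is therefore an average of $2^n$ independent bits, with mean at least $\mathbb E\lambda/2$. The maximal inequality for subgaussian variables gives
$$\mathrm{dist}(g,\mathcal P)\ge\mathbb E\lambda/2-\sqrt{2^{-n}\ln|\mathcal P|}.$$
Combining the three inequalities proves (b). □

*Proof of Corollary 2.* In each row, the space bound is eventually below $n^{1/4}$, so it implies the width bound by Theorem 14(a). The converse is part 2 of the Main Theorem with constant $q$ and $\delta$. □

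*Proof of Corollary 3.* Part 1 follows from Theorem 14(a) and Lemma 20(b). For part 2, by Corollary 2 it suffices to show that bounded width for every $\varepsilon$ is equivalent to uniform noise stability. Stability implies bounded width by Lemma 20(a). Conversely, Lemmas 20(b) and 6 show that every member satisfies
$$\mathrm{NS}_\rho(f)\le2\varepsilon+20\,\mathrm{cw}_\varepsilon(\mathcal P)\sqrt\rho+o(1).$$
Let $n\to\infty$, then $\rho\to0$, and then $\varepsilon\to0$. □

*Proof of Corollary 4.* A halting tester gives a public-coin tester of the same space, and it bounds the width by Theorem 14(a). Conversely, given $\delta<\varepsilon$, put $\gamma=(\varepsilon-\delta)/5$ and apply Theorem 11 to a $(\delta+2\gamma,\varepsilon-2\gamma)$-tolerant public-coin tester. □

**Closure under negations gives tolerance.** It remains to justify this claim from Section 1.3. Let $\mathcal P$ be closed under negating variables, and take a $q$-query $\varepsilon$-tester with error $0.1$. Run it on $x\mapsto f(x\oplus a)$ for a uniform $a\in X$. The shift preserves the distance to $\mathcal P$, so soundness is unchanged.

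For fixed coins, the tester is a decision tree with fewer than $2^q$ query points, each of which is uniform after the shift. Suppose $f$ is within $2^{-q}/10$ of some $f_0\in\mathcal P$. Then $f$ and $f_0$ agree on all these points with probability at least $0.9$, so $f$ is accepted with probability at least $0.8$. Hence constant-query testability implies robust testability for such properties.
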